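# The Exact Worst Case of the Gaussian Mechanism in Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, including the leading constant, how far an adaptive analyst can overfit a dataset whose statistical queries are answered with Gaussian noise. Rogers et al. (2020) tested their bounds for this mechanism against a strategy that adapts only once, and a constant-factor gap remained. We show that when the added noise dominates the sampling error, adapting once is asymptotically the worst that any analyst can do. When the two are comparable, a second round of adaptation beats that strategy. The optimally tuned mechanism answers $k$ queries from $n$ samples with confidence width $(1+o(1))(4k\ln k/\pi)^{1/4}/\sqrt n$, at every fixed confidence level. This constant cannot be obtained from the mechanism's privacy guarantee. We also give a fully explicit bound that improves on sample splitting at $n=10{,}000$.

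## 1 Introduction

An analyst who chooses queries after seeing earlier answers can find a query whose empirical value is far from its population value. The standard defense is to perturb each answer with Gaussian noise. To report confidence intervals with the answers, one needs to know how much overfitting remains possible. Constants matter here: the number of queries supported grows roughly as the fourth power of the allowed width, so losing a factor of 2 in the analysis loses a factor of about 16 in queries.

Rogers et al. (2020) approached this question from both sides. They optimized the known upper bounds. They also introduced the *single-adaptive query strategy*, which asks for $k$ feature–label correlations and then submits one naive Bayes classifier. In their experiments, the proven and realized errors were within a factor of 2.5. Their argument that the strategy is optimal assumes exact answers and fixes the first $k$ queries. This suggests a question: *is the single-adaptive strategy the worst case for the Gaussian mechanism among all analysts?*

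**Contributions.** Suppose that $k$ queries are answered on $n$ samples with noise $N(0,\sigma^2)$, and put
$$\mu=\frac{\sqrt k}{2n\sigma}.$$
Our main result (Theorem 2.1) is that a query with population value $p$, however it was selected, has empirical value at most
$$\Phi\big(\Phi^{-1}(p)+\mu\big)+\delta\mu,$$
for any fixed $\delta>0$, except with probability exponentially small in $n\mu^2$. Here $\Phi$ is the standard normal distribution function. For small $\mu$, the largest possible bias is therefore $(1+o(1))\mu/\sqrt{2\pi}$, and the confidence level does not enter the leading term.

Next, we show that the single-adaptive strategy attains this whole curve when $n\sigma^2\to\infty$ (Theorem 3.1). This regime contains the optimal noise level, so we obtain the asymptotically exact confidence width of the mechanism (Corollary 3.2). When $n\sigma^2$ is constant, adapting twice beats the single-adaptive strategy by a constant factor (Proposition 3.3).

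Finally, we give a bound with explicit constants for use at finite sample sizes (Theorem 2.3).

**Related Work.** Dwork et al. (2015) and Bassily et al. (2016) derived generalization from differential privacy, and the latter obtained the rate $k^{1/4}/\sqrt n$ up to logarithms. Jung et al. (2020) and Steinke et al. (2023) sharpened this transfer. At confidence $1-\beta$, bounds of this kind multiply $\mu$ by a factor that grows as $\beta$ decreases. Section 2 shows that they must.

A second approach uses mutual information (Russo and Zou, 2016; Xu and Raginsky, 2017). Rogers et al. (2020) obtain in this way a bias term of at least $\mu\sqrt{2/\beta}$. The leave-one-out analysis of Feldman and Steinke (2018) gives $\mu/2$ in expectation. Lampert et al. (2026) bound the approximate max-information of Gaussian mechanisms. Wang et al. (2016) find minimax rates, up to constants, for jointly Gaussian statistics. We know of no earlier result that identifies the leading constant for the Gaussian mechanism.

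The curve in our theorem is the Gaussian power function used by Dong et al. (2022). Hayes et al. (2023) use such a curve to bound the probability of reconstructing one record. We need a high-probability statement about the whole sample, and we prove it with the transportation method of Marton (1986) and Talagrand (1996).

Our lower bounds concern only the Gaussian mechanism. Other mechanisms can have better rates, such as a recent one of Lyu described by Cohen and Stemmer (2026).

### 1.1 Preliminaries

The dataset is $X=(x_1,\dots,x_n)\sim\mathcal D^n$. A query $\phi:\mathcal X\to[0,1]$ has population value $\phi(\mathcal D)$ and empirical value $\phi(X)$. In round $t\le k$, the analyst chooses $\phi_t$ and receives
$$a_t=\phi_t(X)+\sigma\xi_t,$$
where the $\xi_t$ are independent standard normals. The analyst may be randomized and may know $\mathcal D$. A *selected query* is any query $f$ that the analyst computes from the transcript.

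Throughout, $G$ denotes a standard normal variable. We write
$$T_\mu(p)=\Phi(\Phi^{-1}(p)+\mu),\qquad B(\mu)=\max_p\,\big(T_\mu(p)-p\big)=2\Phi(\mu/2)-1.$$
Arguments of $T_{\pm\mu}$ are clipped to $[0,1]$. The function $\psi_\mu(p)=(T_\mu(p)-p)/\mu$ is concave and takes values in $[0,1/\sqrt{2\pi}]$.

**Definition 1.1 (Worst-case width).** Let $\tau(n,k,\sigma,\beta)$ be the infimum of those $\tau$ for which $\Pr[\max_t|a_t-\phi_t(\mathcal D)|>\tau]\le\beta$ holds for every distribution and every analyst.

**Definition 1.2 (Noise-dominated regime).** A sequence of parameters is *noise-dominated* if $n\sigma^2\to\infty$, $n\mu^2\to\infty$ and $\mu=O(1)$.

The first two conditions say that the noise and the possible bias are both much larger than $1/\sqrt n$. They imply $k=4(n\sigma^2)(n\mu^2)\to\infty$. Appendix A collects the Gaussian inequalities that we use.

## 2 Sharp confidence intervals for the Gaussian mechanism

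We begin with the upper bound, which is proved in Appendix B.1.

**Theorem 2.1.** *For every $\mu_0>0$ and $\delta\in(0,1]$ there is $c>0$ such that the following holds whenever $\mu\le\mu_0$. For every distribution, analyst and selected query $f$,*
$$\Pr\big[f(X)>T_\mu(f(\mathcal D))+\delta\mu\big]\le c^{-1}e^{-cn\mu^2}.$$

The parameter $\mu$ comes from comparing a data point with a fictitious point on which every query equals $1/2$. This comparison controls each data point separately. The difficulty is that all points share the same noise, so one unusual noise vector might expose them all together. That would require the queries to concentrate in a few directions, and in those directions the other data points mask each individual. The proof makes this precise by choosing a subsample size at which almost every direction is either heavily masked or nearly free of interaction.

The monitor argument of Bassily et al. (2016) turns the theorem into intervals. Their allowance for bias shrinks as the answer approaches 0 or 1.

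**Corollary 2.2.** *In the setting of Theorem 2.1, let $b=\delta\mu+\sigma\sqrt{2\ln(k/\beta)}$. With probability at least $1-\beta-c^{-1}e^{-cn\mu^2}$,*
$$T_{-\mu}(a_t-b)\le\phi_t(\mathcal D)\le T_\mu(a_t+b)\qquad\text{for all }t\le k.$$

*Proof.* Among the $2k$ pairs $(\phi_t,a_t)$ and $(1-\phi_t,1-a_t)$, select the pair $(f,a)$ that maximizes $a-T_\mu(f(\mathcal D))$. Except with probability $\beta$, every $|\xi_t|$ is at most $\sqrt{2\ln(k/\beta)}$. Theorem 2.1 then bounds the maximum by $b$. Invert using $T_\mu^{-1}=T_{-\mu}$ and $T_{-\mu}(1-p)=1-T_\mu(p)$. ∎

**Privacy alone does not suffice:** Under replacement of one point, the Gaussian mechanism has the privacy curve of the pair $N(0,1),N(2\mu,1)$. Here is another mechanism that satisfies the same guarantee. Draw $\epsilon=|2\mu^2+2\mu G|$, and output a Boolean function with independent values. Each value is 1 with probability $e^\epsilon/(1+e^\epsilon)$ on the sample, and with probability $1/2$ elsewhere.

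Given $\epsilon$, this mechanism is $\epsilon$-differentially private. On neighboring datasets it is therefore a post-processing of $\epsilon$-randomized response (Kairouz et al., 2017). Releasing $\epsilon$ together with that response is equivalent to the Gaussian pair, since these are the absolute value and the sign of its log-likelihood ratio.

Now take the uniform distribution on a sufficiently large finite domain, with $\mu\to0$ and $n\mu^2\to\infty$. The output has bias $\mu|G|/2+o_P(\mu)$. Its 95th percentile is about $0.98\mu$, whereas Theorem 2.1 gives about $0.40\mu$. The ratio is unbounded as the confidence increases.

### 2.1 Explicit constants

The constant $c$ from our proof is too small for numerical use. The next bound gives up the sharp leading term in exchange for explicit constants. Like the analysis of Jung et al. (2020), it works with the posterior distribution of the data. Its proof is in Appendix B.2.

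**Theorem 2.3.** *Let $\kappa_\beta^2=\mathbb E\big[G^2\,\big|\,|G|\ge\Phi^{-1}(1-\beta/2)\big]$. For all $n,k,\sigma$, all $\beta\in(0,1)$ and every selected query $f$,*
$$\Pr\left[f(X)-f(\mathcal D)>\frac{\kappa_\beta\mu+\mu^2}{2}+\sqrt{\frac{\ln(1/\beta)}{2n}}\right]\le\beta .$$

Selecting the pair that maximizes $a-f(\mathcal D)$ gives
$$\tau(n,k,\sigma,\beta)\le\frac{\kappa_{\beta/2}\,\mu+\mu^2}{2}+\sqrt{\frac{\ln(2/\beta)}{2n}}+\sigma\sqrt{2\ln(2k/\beta)}.\tag{1}$$
At $\beta=0.05$, the coefficient of $\mu$ is below $1.31$. In Theorem 2.1 of Rogers et al. it exceeds $6.3$.

The table shows how many queries each bound certifies at $\tau=0.1$ and $\beta=0.05$. For sample splitting we use Hoeffding's condition $k\ln(2k/\beta)\le2n\tau^2$. For Rogers et al. we use $k\ln(4k/\beta)\le\beta n^2\tau^4/4$, which their stated formula requires by the AM–GM inequality.

| $n$ | Sample splitting | Rogers et al. | Bound (1) | $\sigma$ used in (1) |
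|---|---|---|---|---|
| $10^4$ | 28 | at most 17 | 50 | 0.0110 |
| $10^5$ | 220 | under 1,100 | 4,800 | 0.0098 |
| $10^6$ | 1,789 | under 80,000 | 400,000 | 0.0086 |

## 3 The worst query strategy

We use the following form of the single-adaptive strategy. Let $\mathcal D$ be uniform on $\{-1,1\}^k$, and think of $x(t)$ as the product of feature $t$ and the label.

1. Ask $\phi_t(x)=(1+x(t))/2$ for $t=1,\dots,k$, and set $y_t=(a_t-\frac12)/\sigma$.
2. Select $f_z(x)=\mathbf 1\{\langle y,x\rangle\ge z\sqrt k\}$.

Rogers et al. use $z=0$ and the weights $\ln\frac{a_t}{1-a_t}$. We use the linearized weights, which remain defined when a noisy answer falls outside $(0,1)$. The results of this section are proved in Appendices B.3–B.5.

**Theorem 3.1.** *In the noise-dominated regime, for every bounded sequence of thresholds $z$,*
$$f_z(\mathcal D)=\Phi(-z)+o_P(1)\qquad\text{and}\qquad f_z(X)-f_z(\mathcal D)=\Phi(\mu-z)-\Phi(-z)+o_P(\mu).$$

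Thus Theorem 2.1 is tight at every population value in $(0,1)$. The threshold $z=\mu/2$ attains the largest bias $B(\mu)$, and so does $z=0$ when $\mu\to0$. To maximize the error of the answers, the analyst only has to repeat the selected query.

**Corollary 3.2.** *Fix $\beta\in(0,1)$. In the noise-dominated regime,*
$$\tau(n,k,\sigma,\beta)=(1+o(1))\left(2\Phi(\mu/2)-1+\sigma\sqrt{2\ln k}\right).$$
*The same expression gives the worst-case root mean square of $\max_t|a_t-\phi_t(\mathcal D)|$. If $k\to\infty$ and $k\ln k=o(n^2)$, then*
$$\inf_{\sigma>0}\tau(n,k,\sigma,\beta)=(1+o(1))\left(\frac{4k\ln k}{\pi n^2}\right)^{1/4}.$$

With less noise, the answer to our question changes. The data points now hide one another, so the analyst gains by silencing the points that it has already classified confidently.

**Proposition 3.3.** *Let $n\sigma^2$ be a positive constant, and let $k\to\infty$ through even values with $k=o(n)$. There is a strategy that adapts twice whose expected bias, divided by that of $f_0$, tends to a limit greater than 1.*

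## 4 Conclusion

At the noise levels that minimize its error, the Gaussian mechanism has an explicit asymptotic worst case, and a single adaptive query attains it. In this regime, the gap between earlier upper bounds and the naive Bayes attack comes from the upper bounds. Intervals centered at these answers can be narrower only by exploiting the particular interaction, as the Guess and Check method of Rogers et al. does.

We leave three questions open: a version of Theorem 2.1 with practical lower-order terms, the exact constant when $n\sigma^2$ is fixed, and the corresponding analysis of Thresholdout.

## A Additional Preliminaries

In the upper bounds we fix the analyst's coins. Put
$$u_t(x)=\frac{\phi_t(x)-1/2}{n\sigma},\qquad u(x)=(u_1(x),\dots,u_k(x)).$$
Then $\|u(x)\|\le\mu$ for every $x$ and every transcript, and
$$\frac{a_t-1/2}{\sigma}=\sum_{i\le n}u_t(x_i)+\xi_t.$$
We write $\gamma$ for the standard Gaussian density on $\mathbb R^k$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\mathcal D}$ for the norm of $L^2(\mathcal D)$.

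**Lemma A.1 (Talagrand, 1996).** *Let $\rho\gamma$ be a probability density on $\mathbb R^k$, and let $s\sim\gamma$. There is a vector $\zeta\sim\rho\gamma$ such that each $\zeta_t$ is a function of $s_1,\dots,s_t$, and*
$$\tfrac12\mathbb E\|\zeta-s\|^2\le\mathbb E\ln\rho(\zeta).$$

Here $\zeta_t$ is the $\Phi(s_t)$-quantile of its conditional law given $\zeta_{<t}$. The bound is Talagrand's one-dimensional inequality, summed using the chain rule for relative entropy.

**Lemma A.2 (Maurey and Pisier; see Pisier, 1986).** *If $F:\mathbb R^k\to\mathbb R$ is Lipschitz and $\eta\sim\gamma$, then*
$$\mathbb E e^{F(\eta)-\mathbb EF(\eta)}\le\mathbb E e^{\pi^2\|\nabla F(\eta)\|^2/8}.$$

We also use the Gaussian Poincaré inequality $\operatorname{Var}F(\eta)\le\mathbb E\|\nabla F(\eta)\|^2$, and the following standard fact.

**Lemma A.3.** *Suppose that each $s_t$ is standard normal given the past, and that each $c_t$ is determined by the past. Let $\ell=\sum_tc_ts_t$, and suppose $V=\sum_tc_t^2\le\mu^2$ always. Then:*

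1. *$\mathbb EF(\ell)\le\mathbb EF(\mu G)$ for every convex $F$.*
2. *$\mathbb Ee^{\ell-V/2}=1$, and $\mathbb E[Ye^{\ell-V/2}]\le T_\mu(\mathbb EY)$ for every random variable $Y\in[0,1]$.*

*Proof.* Let $\ell'=\ell+\sqrt{\mu^2-V}\,G$, with $G$ independent of everything else. Iterated conditioning gives $\mathbb Ee^{\lambda\ell'-\lambda^2\mu^2/2}=1$ for all $\lambda$, so $\ell'\sim N(0,\mu^2)$. Part 1 follows from Jensen's inequality in $G$. Averaging $e^{\ell'-\mu^2/2}$ over $G$ gives $e^{\ell-V/2}$, so part 2 follows from the Neyman–Pearson lemma. ∎

## B Proofs

### B.1 Proof of Theorem 2.1

We first show that the data points nearly decouple in directions of small variance.

**Lemma B.1.** *Fix $u:\mathcal X\to\mathbb R^k$ with $\|u\|\le\mu$, an integer $r\ge1$, and $\varepsilon\in(0,1/4]$. Let $C=\int uu^\top d\mathcal D$ and $\bar u=\int u\,d\mathcal D$. Let $\Pi$ project onto the eigenspaces of $C$ with eigenvalues at most $\varepsilon/r$, and put $w=\Pi(u-\bar u)$. For a bounded function $g>0$ and $m\in\mathbb R^k$, define*
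$$\Xi(g,m)=\int\prod_{j\le r}g(x_j)\,\exp\Big(-\tfrac12\Big\|m-\sum_{j\le r}u(x_j)\Big\|^2\Big)\,d\mathcal D^r .$$
*Then, for every $A\ge1$,*
$$\ln\Xi(g,m)\le r\ln A+r\Big(\frac1A\int ge^{-\|w\|^2/2}d\mathcal D-1\Big)+1+6\varepsilon r\big(\|g-1\|_{\mathcal D}^2+\mu^2\big).$$

*Proof.* Let $\chi(\eta)=\int ge^{i\langle\eta,w\rangle}d\mathcal D$, with $\eta\sim\gamma$. Applying $\Pi$ inside the norm can only increase $\Xi$. We then use $e^{-\|v\|^2/2}=\mathbb Ee^{i\langle\eta,v\rangle}$ and take absolute values, which removes the phases coming from $m$ and $\bar u$. This gives
$$\Xi\le\mathbb E|\chi(\eta)|^r\le A^re^{-r}\,\mathbb Ee^{F(\eta)},\qquad F=r|\chi|/A,$$
where the second step uses $x\le e^{x-1}$.

The vector $w$ has mean zero. Its covariance $C'$ satisfies $C'\preceq(\varepsilon/r)I$ and $\operatorname{tr}C'\le\mu^2$. Hence $\nabla\chi=i\int(ge^{i\langle\eta,w\rangle}-1)\,w\,d\mathcal D$. Since $|ge^{it}-1|\le|g-1|+|t|$,
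$$\|\nabla\chi\|^2\le\frac\varepsilon r\,\big\|ge^{i\langle\eta,w\rangle}-1\big\|_{\mathcal D}^2\le\frac{2\varepsilon}r\big(\|g-1\|_{\mathcal D}^2+\eta^\top C'\eta\big).$$

Put $K=\|g-1\|_{\mathcal D}^2+\mu^2$. The Poincaré inequality, applied to the real and imaginary parts of $\chi$, gives
$$r\,\mathbb E|\chi-\mathbb E\chi|\le\sqrt{2\varepsilon rK}\le1+\varepsilon rK.$$
As $\mathbb E\chi=\int ge^{-\|w\|^2/2}d\mathcal D$, we obtain
$$\mathbb EF\le\frac rA\int ge^{-\|w\|^2/2}d\mathcal D+1+\varepsilon rK.$$
Finally, Lemma A.2 and $\pi^2/4\le5/2$ give
$$\ln\mathbb Ee^{F-\mathbb EF}\le\tfrac52\varepsilon r\|g-1\|_{\mathcal D}^2-\tfrac12\ln\det(I-5\varepsilon rC')\le5\varepsilon rK.$$
The last step uses $5\varepsilon rC'\preceq\frac12I$. Combining these bounds proves the lemma. ∎

*Proof of Theorem 2.1.* Implied constants depend only on $\mu_0$. Let $N\ge4$ be an integer, to be chosen from $\delta$ and $\mu_0$. Put $\varepsilon=1/N$ and $r_0=\lfloor n/N^{2N}\rfloor$. We may assume $n\mu^2\ge2N^{2N}\max(1,\mu_0^2)$, since otherwise the claim is trivial for small $c$. Then $r_0\ge n/(2N^{2N})$ and $r_0\mu^2\ge1$.

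**Step 1: conditioning on failure.** The function $\psi_\mu$ is concave with values in $[0,\frac12]$. We can therefore partition $[0,1]$ into at most $2\lceil1/\delta\rceil$ intervals, on each of which $\psi_\mu$ varies by at most $\delta/2$.

Fix one interval. Let $E$ be the event that $f(\mathcal D)$ lies in it and $f(X)>T_\mu(f(\mathcal D))+\delta\mu$. Suppose $\Pr[E]=e^{-J}>0$, and let $Q$ be the law of the interaction conditioned on $E$. The mean $p=\mathbb E_Qf(\mathcal D)$ lies in the same interval, so
$$\mathbb E_Qf(X)\ge T_\mu(p)+\delta\mu/2.\tag{2}$$
By symmetry, $\mathbb E_Qf(x_i)=\mathbb E_Qf(X)$ for every $i$. We will bound $J$ from below.

**Step 2: choosing a subsample size.** The matrix $C=\int uu^\top d\mathcal D$ is a function of the transcript, and its eigenvalues $\lambda_j$ sum to at most $\mu^2$. Let $\omega_r$ be the sum of the eigenvalues lying in $(\varepsilon/r,\,1/(\varepsilon r)]$. These windows are disjoint for the $N$ values $r=r_0,\,r_0N^2,\dots,r_0N^{2(N-1)}$. We can therefore fix a deterministic $r\in[r_0,n]$ with
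$$\mathbb E_Q\,\omega_r\le\varepsilon\mu^2.\tag{3}$$

**Step 3: a change of measure.** Let $Z=(x_{r+1},\dots,x_n)$ and $y_t=\sum_{i\le r}u_t(x_i)+\xi_t$. Given $Z$, the vectors $y_{\le t}$ and $a_{\le t}$ determine each other. Thus $u_t$ is a function of $(Z,y_{<t})$, and $f$ is a function of $(Z,y)$.

Under the original law, given $Z$, the pair $(x_{\le r},y)$ has density $\gamma(y-\sum_{i\le r}u(x_i))$ with respect to $\mathcal D^r\otimes dy$. Put $\alpha=2\delta\mu$ and
$$M(y)=\int e^{\alpha\sum_{i\le r}f(x_i)}\,\gamma\Big(y-\sum_{i\le r}u(x_i)\Big)\,d\mathcal D^r .$$
Let $q(y)$ be the density of $y$ given $Z$ under $Q$. We suppress $Z$ from the notation.

The variable $e^{\alpha\sum_{i\le r}f(x_i)}q(y)/M(y)$ has mean 1 under the original law. Its mean under $Q$ is therefore at most $e^J$. Jensen's inequality gives
$$\alpha r\,\mathbb E_Qf(X)\le J+\mathbb E_Q\ln\frac{M(y)}{q(y)}.\tag{4}$$

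**Step 4: transport.** Let $I+rC=LL^\top$ be the Cholesky factorization. Put $W=(I+rC)^{-1}$ and $\zeta=L^{-1}y$. Row $t$ of $L^{-1}$ depends only on $u_1,\dots,u_t$. Given $(Z,y_{<t})$, the coordinate $\zeta_t$ is thus an affine function of $y_t$ with slope $1/L_{tt}$. Hence $y\mapsto\zeta$ is a triangular bijection, and
$$q(y)=\frac{\rho(\zeta)\gamma(\zeta)}{\det L},$$
where $\rho\gamma$ is the density of $\zeta$ given $Z$ under $Q$. Note that $\|\zeta\|\le\|y\|$, so $\zeta$ has finite second moments.

Apply Lemma A.1 conditionally on $Z$. It realizes the $Q$-law of $(Z,y)$ together with a vector $s\sim\gamma$ that is independent of $Z$. Row $t$ of $L^{-1}$ and the function $u_t$ are then determined by $(Z,s_{<t})$. From now on, $\mathbb E$ refers to this coupling. Define
$$\theta=L^{-\top}s,\qquad\ell(x)=\langle\theta,u(x)\rangle=\sum_ts_t\,(L^{-1}u(x))_t,\qquad g=e^{\alpha f+\ell}.$$
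Lemma A.3 applies to $\ell(x)$ for an independent $x\sim\mathcal D$, with
$$V(x)=u(x)^\top Wu(x)\le\mu^2.$$
Also, $\theta$ is the sum over $t$ of $s_t$ times row $t$ of $L^{-1}$. Orthogonality of martingale increments gives $\mathbb E\|\theta\|^2=\mathbb E\operatorname{tr}W$.

For every vector $S$,
$$-\tfrac12\|y-S\|^2=\tfrac12\|\theta\|^2-\langle\theta,y\rangle+\langle\theta,S\rangle-\tfrac12\|y-\theta-S\|^2 .$$
Substitute this into $M(y)$, and use $\langle\theta,y\rangle=\langle s,\zeta\rangle$. We obtain the identity
$$\ln\frac{M(y)}{q(y)}=\ln\Xi(g,y-\theta)+\ln\det L+\frac{\|\theta\|^2-\|s\|^2}2+\Big(\frac{\|\zeta-s\|^2}2-\ln\rho(\zeta)\Big).$$
The last bracket has nonpositive mean by Lemma A.1. Therefore
$$\mathbb E_Q\ln\frac{M(y)}{q(y)}\le\mathbb E\ln\Xi(g,y-\theta)+\frac12\,\mathbb E\sum_j\Big(\ln(1+r\lambda_j)-\frac{r\lambda_j}{1+r\lambda_j}\Big).\tag{5}$$

For $x>0$ we have $\ln(1+x)-\frac x{1+x}\le x\min(x,1,x^{-1/2})$. The eigenvalues outside the window of Step 2 thus contribute at most $\sqrt\varepsilon\,r\mu^2$ to the sum. Those inside contribute at most $r\omega_r$. By (3), the last term of (5) is at most $\sqrt\varepsilon\,r\mu^2$.

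**Step 5: bounding $\Xi$.** We apply Lemma B.1 with $A=1+(e^\alpha-1)T_\mu(p)$. Since $e^{\alpha f}\le1+(e^\alpha-1)f$, part 2 of Lemma A.3 gives
$$\mathbb E\int ge^{-V/2}d\mathcal D\le A.\tag{6}$$
Part 1 gives
$$\mathbb E\|g-1\|_{\mathcal D}^2\le\mathbb E\big(e^{\mu(2+|G|)}-1\big)^2=O(\mu^2).\tag{7}$$

It remains to compare $V$ with $\|w\|^2$. Let $\Delta=(V-\|w\|^2)_+$, which lies in $[0,\mu^2]$. We have
$$V\le\|\Pi u\|^2+u^\top(I-\Pi)Wu\qquad\text{and}\qquad\|\Pi u\|^2-\|w\|^2\le2|\langle\Pi\bar u,u\rangle|.$$
Since $\bar u\bar u^\top\preceq C$, we have $\|\Pi\bar u\|^2\le\varepsilon/r$, and hence $\|\langle\Pi\bar u,u\rangle\|_{\mathcal D}\le\varepsilon/r$. Using $r\mu^2\ge1$,
$$\int\Delta\,d\mathcal D\le\sum_{\lambda_j>\varepsilon/r}\frac{\lambda_j}{1+r\lambda_j}+\frac{2\varepsilon}r\le\omega_r+3\varepsilon\mu^2.$$
By (3), $\mathbb E\|\Delta\|_{\mathcal D}^2\le4\varepsilon\mu^4$. Now $e^{-\|w\|^2/2}\le e^{-V/2}+\Delta/2$, so (6), (7) and Cauchy–Schwarz give
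$$\mathbb E\int ge^{-\|w\|^2/2}d\mathcal D\le A+O(\sqrt\varepsilon\,\mu^2).$$
Lemma B.1 then yields
$$\mathbb E\ln\Xi(g,y-\theta)\le r\ln A+1+O(\sqrt\varepsilon\,r\mu^2).\tag{8}$$

**Step 6: conclusion.** Hoeffding's lemma gives $\ln A\le\alpha T_\mu(p)+\alpha^2/8$. Combining (2), (4), (5) and (8),
$$J\ge\frac{\alpha r\delta\mu}2-\frac{r\alpha^2}8-1-O(\sqrt\varepsilon\,r\mu^2)=\Big(\frac{\delta^2}2-O(\sqrt\varepsilon)\Big)r\mu^2-1.$$
Choose $N$ so that the bracket is at least $\delta^2/4$. Then $J\ge\delta^2n\mu^2/(8N^{2N})-1$. A union bound over the intervals of Step 1 completes the proof. ∎

### B.2 Proof of Theorem 2.3

Suppose that the event in the theorem has probability greater than $\beta$. Let $P$ be the original law, and let $Q$ be $P$ conditioned on this event. Let $\pi_i$ be the $P$-law of $x_i$ given the answers $a$ and $x_{<i}$. The chain rule for relative entropy, Pinsker's inequality and Jensen's inequality give
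$$\mathbb E_Q[f(X)-f(\mathcal D)]\le\sqrt{\frac{\ln(1/\beta)}{2n}}+\frac1n\sum_i\mathbb E_Q\mathrm{TV}(\pi_i,\mathcal D).$$
We reach a contradiction by bounding each summand by $(\kappa_\beta\mu+\mu^2)/2$.

Let $H=\mathbb E_P[dQ/dP\mid a,x_{<i}]$, so that $0\le H\le1/\beta$ and $\mathbb E_PH=1$. Let $\pi_i^*$ be the $P$-law of $x_i$ given $(a,x_{-i})$. By convexity,
$$\mathbb E_Q\mathrm{TV}(\pi_i,\mathcal D)\le\mathbb E_P[H\,\mathrm{TV}(\pi_i^*,\mathcal D)].$$
The vector $\xi+u(x_i)$ is determined by $(a,x_{-i})$. By Bayes' rule, $d\pi_i^*/d\mathcal D=e^{\ell-b}$ for a normalizing constant $b$, where
$$\ell(x)=\langle\xi+u(x_i),u(x)\rangle-\tfrac12\|u(x)\|^2+\tfrac12\mu^2.$$
In particular, $|\ell(x)-\langle\xi,u(x)\rangle|\le\mu^2$.

Let $\nu=(\pi_i^*+\mathcal D)/2$. The function $\tanh((\ell-b)/2)$ has mean zero under $\nu$ and is $\frac12$-Lipschitz in $\ell$. Bounding its absolute mean by its standard deviation gives
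$$\mathrm{TV}(\pi_i^*,\mathcal D)=\int\Big|\tanh\frac{\ell-b}2\Big|\,d\nu\le\frac12\Big(\int\ell^2d\nu\Big)^{1/2}.$$

Let $x^*$ equal $x_i$ or an independent draw from $\mathcal D$, according to a fair coin. Its law given $(a,x_{-i})$ is $\nu$. Put $Y=\langle\xi,u(x^*)\rangle$. The Cauchy–Schwarz and Minkowski inequalities give
$$\mathbb E_P[H\,\mathrm{TV}(\pi_i^*,\mathcal D)]\le\tfrac12\big(\mathbb E_P[H\ell(x^*)^2]\big)^{1/2}\le\tfrac12\Big(\big(\mathbb E_P[HY^2]\big)^{1/2}+\mu^2\Big).$$
Lemma A.3 applies to $Y$ conditionally on $(X,x^*)$. With $z=\Phi^{-1}(1-\beta/2)$, it gives
$$\mathbb E_P[HY^2]\le\mu^2z^2+\frac{\mathbb E_P(Y^2-\mu^2z^2)_+}\beta\le\mu^2\Big(z^2+\frac{\mathbb E(G^2-z^2)_+}\beta\Big)=\mu^2\kappa_\beta^2.\qquad∎$$

### B.3 Proof of Theorem 3.1

Here $y=\xi+(\mu/\sqrt k)\sum_ix_i$. For a sample point,
$$\frac{\langle y,x_1\rangle}{\sqrt k}=G+\mu+R,\qquad R=\frac\mu k\sum_{i\ge2}\langle x_i,x_1\rangle.$$
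The variable $G=\langle\xi,x_1\rangle/\sqrt k$ is standard normal and independent of the data. Also, $\mathbb ER^2\le n\mu^2/k=1/(4n\sigma^2)\to0$.

For a fresh point, the score is distributed as $G+R+R'$, where $R'$ is the contribution of $x_1$ and $\mathbb E|R'|\le\mu/\sqrt k$. The function $t\mapsto\Phi(t+\mu)-\Phi(t)$ is $\mu$-Lipschitz. Hence
$$\begin{aligned}\mathbb E[f_z(X)-f_z(\mathcal D)]&=\mathbb E[\Phi(\mu+R-z)-\Phi(R-z)]+o(\mu)\\&=\Phi(\mu-z)-\Phi(-z)+o(\mu).\end{aligned}\tag{9}$$

Since $\mathbb E\|y-\xi\|^2=n\mu^2=o(k)$, we have $\|y\|/\sqrt k\to1$ and $\|y\|_\infty/\sqrt k\to0$ in probability. The Berry–Esseen theorem then gives $f_z(\mathcal D)=\Phi(-z)+o_P(1)$.

Now put
$$Y=\frac{f_z(X)-f_z(\mathcal D)}\mu-\psi_\mu(\Phi(-z)).$$
The functions $\psi_\mu$ are concave and uniformly bounded, so they are equicontinuous on compact subsets of $(0,1)$. Theorem 2.1 therefore gives $Y_+\to0$ in probability. Since $\kappa_\beta^2=O(\ln(2/\beta))$, Theorem 2.3 gives $Y_+$ uniformly sub-Gaussian tails, and so $\mathbb EY_+\to0$. By (9), $\mathbb EY\to0$. Hence $\mathbb E|Y|=2\mathbb EY_+-\mathbb EY\to0$. ∎

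### B.4 Proof of Corollary 3.2

For the upper bound, select $f$ from the $\phi_t$ and $1-\phi_t$ so as to maximize the signed error of its answer. Then
$$\max_t|a_t-\phi_t(\mathcal D)|\le(f(X)-f(\mathcal D))_++\sigma\max_t|\xi_t|.$$
By Theorem 2.1, the first term is at most $B(\mu)+o_P(\mu)$. The tails from Theorem 2.3 extend this bound to its $L^2$ norm. Note that $B(\mu)=\Theta(\mu)$. The second term is $(1+o(1))\sigma\sqrt{2\ln k}$, both in probability and in $L^2$.

For the lower bound, run the strategy of Theorem 3.1 with $k-\lceil k/\ln k\rceil$ queries and $z=\mu/2$. Ask the selected query in every remaining round. Its bias is $(1+o_P(1))B(\mu)$, and the largest of the remaining noise terms is $(1+o_P(1))\sigma\sqrt{2\ln k}$.

For the last claim, put
$$\sigma_*^2=\frac1{4n}\sqrt{\frac k{\pi\ln k}},\qquad\tau_*=\Big(\frac{4k\ln k}{\pi n^2}\Big)^{1/4}.$$
Write $\sigma=b\sigma_*$. Passing to subsequences, there are three cases.

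- If $b\in[1/3,3]$, the parameters are noise-dominated and $\mu\to0$. The width is $(1+o(1))\tau_*(b+1/b)/2$, which is smallest at $b=1$.
- If $b>3$, the noise alone forces width at least $(3/2-o(1))\tau_*$.
- If $b<1/3$, the analyst adds noise to simulate $b=1/3$ for $k-1$ rounds, and then asks $f_0$. The error of that answer is $(3/2-o_P(1))\tau_*$. ∎

### B.5 Proof of Proposition 3.3

Let $\nu=n\mu^2/k=1/(4n\sigma^2)$, and note that $\mu\to0$. For a constant $h\in(0,\infty]$, put
$$q=\Pr[|G|>h],\qquad v_1=1+\nu,\qquad v_2=1+\nu(1-q).$$
As before, $\mathcal D$ is uniform on $\{-1,1\}^k$ and $y_t=(a_t-\frac12)/\sigma$. Let $U_1(x)$ and $U_2(x)$ denote $\sqrt{2/k}\sum_ty_tx(t)$, summed over the first and the second half of the rounds respectively. The strategy is as follows.

1. For $t\le k/2$, ask $(1+x(t))/2$. Set $S=\{x:|U_1(x)|\le h\sqrt{v_1}\}$.
2. For $t>k/2$, ask $(1+x(t)\mathbf 1_S(x))/2$.
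3. Select $f=\mathbf 1\{U_1/v_1+\mathbf 1_SU_2/v_2\ge0\}$.

Taking $h=\infty$ gives $f_0$. The score is odd in $x$, so $f(\mathcal D)=1/2$ almost surely.

Let $P^\circ$ be the law of the interaction in which $u_t(x_1)$ is omitted from each $y_t$. Under $P^\circ$, the point $x_1$ is independent of the transcript, so $\mathbb E^\circ f(x_1)=1/2$. The true law has density $\exp(\langle\xi,u(x_1)\rangle-\|u(x_1)\|^2/2)$ with respect to $P^\circ$. By Taylor's theorem and Lemma A.3, this density is $1+\langle\xi,u(x_1)\rangle+O(\mu^2)$ in $L^1(P^\circ)$.

Under $P^\circ$, write $U_j(x_1)=G_j+R_j$, where $G_j$ is the contribution of the noise. Then
$$\mathbb E[f(X)-f(\mathcal D)]=\frac\mu{\sqrt2}\,\mathbb E^\circ\big[f(x_1)\big(G_1+\mathbf 1_S(x_1)G_2\big)\big]+O(\mu^2).$$

We next find the limiting law of $(G_1,R_1,G_2,R_2)$ under $P^\circ$. Condition on $x_2$ and $x_3$. Their normalized inner product on the first $k/2$ coordinates tends to zero in probability, and their own contributions to $U_1$ are $O(\mu)$. The central limit theorem therefore shows that $(U_1(x_2),U_1(x_3))$ tends to $N(0,v_1I_2)$. By Chebyshev's inequality, the number $n_S$ of points $x_2,\dots,x_n$ in $S$ satisfies $n_S/n\to1-q$ in probability.

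Now $R_1$ is $\sqrt2\mu/k$ times a sum of $(n-1)k/2$ independent signs. Given $x_1$ and all the data and noise of the first stage, $R_2$ has the same form with $n_Sk/2$ signs. So $(G_1,R_1,G_2,R_2)$ tends to a vector of independent centered normals with variances $1,\nu,1,\nu(1-q)$. In the limit, $\mathbb E[G_j\mid U_1,U_2]=U_j/v_j$. The integrand has bounded second moments, and hence
$$\mathbb E[f(X)-f(\mathcal D)]=\frac\mu{\sqrt{2v_1}}\big(H(h)+o(1)\big),\qquad H(h)=\mathbb E\big(G+b\,\mathbf 1\{|G|\le h\}\,G'\big)_+.$$
Here $G'$ is an independent standard normal, and $b^2=v_1/v_2$ lies in $[1+\nu q/v_1,\ v_1]$.

We have $H(\infty)=1/\sqrt\pi$. Removing the indicator increases $H(h)$ by $\mathbb E[(bG'-|G|)_+;\,|G|>h]$. Therefore
$$H(h)\ge\sqrt{\frac{1+b^2}{2\pi}}-q\,\mathbb E(bG'-h)_+.$$
As $h\to\infty$, the first term is $1/\sqrt\pi+\Omega(q)$ and the second is $o(q)$. Thus $H(h)>H(\infty)$ for every sufficiently large finite $h$. ∎
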